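# Shared Randomness Can Lower the Rate of Zero-Error Compression with No Reference at the Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoder compresses an $n$-bit vector for a decoder whose reference vector is within Hamming distance $pn$ of it. The encoder knows only a set of candidate references with spread at most $p'$, and the decoder does not know this set. For $p+p'<1/2$, hashing with shared randomness gives perfect reconstruction at average rate $H(p+p')$. We ask whether the randomness can be removed, and give two negative answers. First, if $0<p'<(p+p')^2$, a range in which $H(p+p')$ is optimal, then every deterministic scheme has a strictly larger rate, and attaining the optimum takes $\Theta(n)$ shared random bits. Second, if $p>1/4$ and $p+p'<1/2<p+2p'/\sqrt3$, then shared randomness saves a constant fraction of the bits, while no deterministic scheme saves more than $O(\log n)$ bits. We also give deterministic schemes, which show that for fixed $p$ the rate loss is of order exactly $p'$ as $p'\to0$.

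## I. Introduction

Randomness is a standard tool for compressing data that has no probabilistic model. A random choice of code makes every input behave like a typical one, provided that the encoder and the decoder make the same choice. Usually this requirement is harmless. A short list of codes can be fixed in advance, and the encoder names one that works for its input, at a negligible cost in rate. This is the principle behind Ahlswede's elimination technique [1] and Newman's theorem [2].

In this paper we show that the requirement is not harmless in the model of Cassuto and Ziv [3]. There the encoder holds $y\in\{0,1\}^n$ and a set $Z$ of candidate references. The decoder holds some $z\in Z$ within distance $pn$ of $y$. The set is clustered, in the sense that none of its distances lies in $(2p'n,2pn]$. Reconstruction must always be exact, and the encoding length is averaged only over the shared randomness.

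Without $Z$, the problem is solved deterministically by the cosets of an error-correcting code [4], which gives rate $H(2p)$ for $p<1/4$ with Gilbert–Varshamov codes. With $Z$, the random-hashing scheme of [3] achieves $H(p)+H(p')$, and [3] proves a lower bound of $H(p+p')$ for schemes based on simple hashing. Classical bounds of Kleitman [5] and Johnson [6] readily show that $H(p+p')$ is achievable for $p+p'<1/2$, and optimal if also $p'<(p+p')^2$. We record this in Section II and use it only as a benchmark. It is noted in [3] that universal hashing reduces the number of shared bits. Our question is whether that number can be zero, or at least $o(n)$.

Section III shows that it cannot when $0<p'<(p+p')^2$ and $p+p'<1/2$. The message length and the number of shared bits must together exceed $nH(p+p')$ by a linear amount. No assumption is made on the form of the scheme. Section IV gives an explicit region, with $p>1/4$, in which randomized schemes have rate below $1$ and deterministic schemes do not. Section V bounds the loss from above by deterministic constructions. The lower bounds need a decoder that does not know $Z$, as in the hashing scheme of [3]. A decoder that knows $Z$ faces a graph-coloring problem [7], and attains $H(p+p')$ without randomness.

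The closest earlier question concerns compression with uncertain priors, where the two parties hold different but similar distributions. Juba, Kalai, Khanna and Sudan [8] solved that problem with shared randomness. Haramaty and Sudan [9] asked whether the randomness is needed, gave deterministic schemes, and related the question to the gap between fractional and integral coloring. Braverman and Juba [10] proved nearly tight bounds for randomized schemes, and listed stronger deterministic lower bounds as open. Our model is different, and we make no claim about theirs. We know of no earlier separation between randomized and deterministic rates in the model of [3].

## II. Problem Model and Definitions

Throughout, $0<p'<p$ are constants with
$$w\triangleq p+p'<1/2 .$$
Logarithms are binary unless written $\ln$, and $H$ is the binary entropy function. Asymptotic notation in the block length may depend on $p$ and $p'$.

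### A. Hamming balls and anticodes

We identify a binary vector with its support, so that $x+y$ is a symmetric difference. The Hamming distance is $d_H$. The ball of radius $r$ around $x$ is $B_r(x)$, and its size is $|B_r|$. An *anticode of diameter $D$* is a set whose pairwise distances are at most $D$. Kleitman's theorem [5] states that for an integer $r<n/2$, an anticode of diameter $2r$ in $\{0,1\}^n$ has at most $|B_r|$ elements.

For real vectors of length $k$ we write $\langle a,b\rangle=\frac1k\sum_i a_ib_i$ and $\|a\|^2=\langle a,a\rangle$.

### B. Coding schemes with limited shared randomness

A set $Z\subseteq\{0,1\}^n$ is *admissible* if no two of its vectors have distance in $(2p'n,2pn]$. In the language of [3], its $p$-spread parameter is at most $p'$.

**Definition 1.** An *$(R,\rho)$-scheme* consists of a random seed $\xi$ taking at most $2^{\rho n}$ values, an encoder $\mathrm{ENC}(y,Z,\xi)\in\{0,1\}^*$, and a decoder $\mathrm{DEC}$. For every $y$ and every admissible $Z$ we require:

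1. $\mathrm{DEC}(\mathrm{ENC}(y,Z,\xi),z,\xi)=y$ for every seed and every $z\in Z\cap B_{pn}(y)$;
2. $\mathbb E_\xi|\mathrm{ENC}(y,Z,\xi)|\le nR$.

The scheme is *deterministic* if $\rho=0$.

Our lower bounds use only sets $Z$ that are anticodes of diameter $2p'n$. Adding adjacent vectors one at a time enlarges such a set until its largest distance is exactly $\lfloor 2p'n\rfloor$. Hence the bounds also hold when the spread is prescribed exactly, as in [3].

### C. The benchmark rate

**Proposition 1.** *There are $(H(w)+o(1),2)$-schemes. If $p'<w^2$, every $(R,\rho)$-scheme has $R\ge H(w)-o(1)$, whatever the value of $\rho$.*

*Proof.* We use the hashing scheme of [3]. By admissibility and the triangle inequality, $A=Z\cap B_{pn}(y)$ is an anticode of diameter $2p'n$. So
$$\Gamma(A)\triangleq\bigcup_{z\in A}B_{pn}(z)$$
is an anticode of diameter $2wn$, and has at most $|B_{\lceil wn\rceil}|$ elements. Hash to $\lceil\log(n|B_{\lceil wn\rceil}|)\rceil$ bits with a random binary Toeplitz matrix, which takes at most $2n$ random bits for large $n$. Except with probability $1/n$, no other vector of $\Gamma(A)$ has the hash value of $y$. The encoder sends the hash value in that case and $y$ itself otherwise, with a flag bit.

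For the converse, let $s=\lfloor p'n\rfloor$ and $Z=B_s(0)$, and let $y$ range over the vectors of weight $\omega n\triangleq s+\lfloor pn\rfloor$. Fix a seed. Two inputs with the same encoding intersect in fewer than $s$ elements, since a common $s$-subset is a valid reference for both. If $L$ inputs share an encoding, Johnson's argument [6] gives
$$L^2\omega^2n\le\sum_{i,j}|y_i\cap y_j|\le L\omega n+L^2s,$$
so $L=O(1)$. Thus, for each seed, all but a vanishing fraction of the inputs need $nH(w)-o(n)$ bits. Now average over the seed. ∎

### D. Families of decoding maps

Once the seed and the message are fixed, the decoder is a map from references to outputs. Our converses count these maps. A label $u$ will stand for the coordinates on which all references are zero.

**Definition 2.** A *$(k,t,D,N)$-task* is a triple $(u,y,A)$, where $u\in[N]$, $y\in\{0,1\}^k$, and $A\subseteq B_t(y)$ is an anticode of diameter $D$. A map $f:\{0,1\}^k\to[N]\times\{0,1\}^k$ *serves* the task if $f(z)=(u,y)$ for all $z\in A$. We write $M(k,t,D,N)$ for the least size of a family of maps that contains a serving map for every task.

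**Lemma 2.** *Let $k\le n$, $t_0+t\le pn$, $D\le2p'n$ and $N=\sum_{i=0}^{t_0}\binom{n-k}{i}$. Every $(R,\rho)$-scheme satisfies*
$$n(R+\rho)\ge\log M(k,t,D,N)-1 .$$

*Proof.* Identify the labels with the vectors of length $n-k$ and weight at most $t_0$. For each seed $\xi$ and each string $c$ of length at most $nR$, take the map $z\mapsto\mathrm{DEC}(c,(0,z),\xi)$. Outputs that are not of the form $(u,y)$ are replaced arbitrarily. There are at most $2^{n(R+\rho)+1}$ such maps.

Given a task, encode the vector $(u,y)$ with the admissible set $\{0\}\times A$. Some seed gives an encoding of length at most $nR$, and the corresponding map serves the task. ∎

## III. Compression Rate vs. Shared Randomness

**Theorem 3.** *Suppose $0<p'<w^2$ and $w<1/2$, and put $\gamma=\frac12\min\{w^2-p',\,\frac12-w\}$. Every $(R,\rho)$-scheme satisfies*
$$R+\rho\ \ge\ H(w)+2^{-29}\,p'\gamma^{12}-o(1). \tag{1}$$

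### A. Proof idea

Given a small family of maps, we build an anticode on which all of them fail. We start with references at the largest allowed radius from a center. By Johnson's bound, few maps serve all of them. We defeat each of those maps with a reference slightly farther from the center, and restore the diameter by deleting the old references that are too far from the new ones. The resulting set has the shape of a Hilton–Milner family [11].

The difficulty is that a map that failed before the deletion may succeed after it. We therefore bound in advance the number of maps that *any* such deletion could rescue. We then reserve one failing reference for each of them, and choose the new references so that all reserved ones survive.

### B. A robust Johnson bound

The next lemma extends Johnson's bound to common subsets that must also meet many prescribed sets. The derivation of (2) below is modeled on Banaszczyk's tail bound for Gaussian measures on lattices [12]. Put
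$$C=2^{12}\gamma^{-4},\qquad \eta=2^{-7}\gamma^3,\qquad Q(J)=4(16J)^C .$$

**Lemma 4.** *Let $J\ge1$ satisfy $2J<e^{\eta k/4}$. Let $y_1,\dots,y_L\subseteq[k]$ be sets of size $\omega k$, not necessarily distinct, and let $r$ be an integer with $\gamma\le r/k\le\omega^2-\gamma/2$. For each $i$, let $\mathcal A_i$ be a family of at most $J$ subsets of $y_i$, each of size at least $\gamma k$. If $L\ge Q(J)$, there are $i\ne j$ and an $r$-subset $z$ of $y_i\cap y_j$ such that*
$$|z\cap a|\ge\eta k\quad\text{for all }a\in\mathcal A_i\cup\mathcal A_j .$$

*Proof.* Let $\Lambda=C\ln(16J)$ and $\theta=\gamma^2/64$, so that $\Lambda\theta^2=\ln(16J)$. The function
$$\Phi(v)=\sum_{i=1}^L e^{-\Lambda\|y_i-v\|^2}$$
is positive on $\mathbb R^k$ and vanishes at infinity. Let $v$ be a maximizer. Draw an index $I$ with $\Pr[I=i]=e^{-\Lambda\|y_i-v\|^2}/\Phi(v)$, and let $Y=y_I$. Since $\Phi(v)\ge\Phi(0)\ge Le^{-\Lambda}\ge4$, each index has probability at most $1/4$.

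The gradient of $\Phi$ vanishes at $v$, so $\mathbb EY=v$. Hence $v\in[0,1]^k$, its average entry is $\omega$, and $\omega^2\le\|v\|^2\le1$. For every $h$,
$$\mathbb E\,e^{2\Lambda\langle Y-v,h\rangle-\Lambda\|h\|^2}=\frac{\Phi(v+h)}{\Phi(v)}\le1 .$$
Taking $h=-\theta b$ and applying Markov's inequality gives
$$\Pr\big[\langle Y-v,b\rangle\le-\theta\big]\le e^{-\Lambda\theta^2}=\frac1{16J}\qquad\text{whenever }\|b\|\le1. \tag{2}$$

Let $(I',Y')$ be an independent copy of $(I,Y)$, and let $S$ be the set of coordinates on which $v$ is below $\gamma/16$. Consider three requirements:

- **(a)** $I\ne I'$.
- **(b)** $|Y\cap S|\le\gamma k/2$ and $|Y'\cap S|\le\gamma k/2$.
- **(c)** $\langle Y-v,b\rangle>-\theta$ for all $b\in\{v\}\cup\mathcal A_{I'}$, and $\langle Y'-v,b\rangle>-\theta$ for all $b\in\{Y\}\cup\mathcal A_I$.

Requirement (a) fails with probability at most $1/4$. So does (b), by Markov's inequality, because $\mathbb E|Y\cap S|\le\gamma k/16$. By (2) and independence, (c) fails with probability at most $(2J+2)/(16J)\le1/4$. Fix an outcome satisfying all three.

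By (c), $\langle Y,Y'\rangle>\|v\|^2-2\theta\ge\omega^2-\gamma/2$, so $|Y\cap Y'|\ge r$. By (b), each $a\in\mathcal A_I$ has at least $\gamma k/2$ elements outside $S$. Thus $\langle v,a\rangle\ge\gamma^2/32=2\theta$, and (c) gives $|a\cap Y\cap Y'|\ge\theta k$. The same holds for $a\in\mathcal A_{I'}$.

Finally, let $z$ be a uniformly random $r$-subset of $Y\cap Y'$. Each $|z\cap a|$ is hypergeometric, with mean at least $r\theta\ge2\eta k$. A hypergeometric variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$, since the Chernoff bound holds for sampling without replacement [13]. The total failure probability is at most $2Je^{-\eta k/4}<1$. ∎

### C. Building a hard reference set

Let $\sigma=\max\{p',w^2/2\}$. The definition of $\gamma$ gives $\gamma<\sigma<w^2-\gamma$. For a block length $k$, put
$$s=\lfloor\sigma k\rfloor,\qquad t=\lfloor(w-\sigma)k\rfloor-1,\qquad \tau=\lfloor\eta k\rfloor,\qquad \varepsilon=\gamma\eta/C^2=2^{-31}\gamma^{12}.$$

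**Lemma 5.** *For all sufficiently large $k$ and every $N$,*
$$M(k,t,2s,N)>2^{\varepsilon k}\,N\binom k{t+s}.$$

*Proof.* Write $K=2^{\varepsilon k}$, $V_0=N\binom k{t+s}$ and $V_1=N\binom k{t+s+\tau}$. Let $\mathcal F$ be a family of at most $KV_0$ maps. We find a task that no member serves. Put
$$J_0=4KQ(1),\qquad J_1=4KQ(J_0).$$
Then $J_1=O(K^{C+1})$. Since $(C+1)\varepsilon<\eta/4$, we have $2J_1<e^{\eta k/4}$ for large $k$.

*Step 1: robust service is rare.* Let $r\in\{s,s+\tau\}$ and $d_H(x,y)=t+r$. Say that $f$ *$J$-serves $(u,y)$ from $x$* if there is a family $\mathcal A$ of at most $J$ subsets of $x+y$, each of size at least $s$, such that
$$f(x+z)=(u,y)$$
for every $r$-subset $z$ of $x+y$ that meets each member of $\mathcal A$ in at least $\tau$ elements.

Fix $f$, $x$, $r$ and $1\le J\le J_1$. We claim that
$$f\text{ $J$-serves fewer than }Q(J)\text{ pairs }(u,y)\text{ with }d_H(x,y)=t+r\text{ from }x. \tag{3}$$
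Otherwise, apply Lemma 4 to the sets $x+y$. Its size conditions hold for large $k$, because $\sigma>\gamma$ and $\sigma+\eta<w^2-\gamma/2$. It gives a set $z$ for which $f(x+z)$ equals two different pairs, which is impossible.

*Step 2: choosing the input and two centers.* Choose $u$ and $y$ uniformly. Independently, choose uniformly a nested pair $W_0\subset W_1\subseteq[k]$ of sizes $t+s$ and $t+s+\tau$. Let $x_i=y+W_i$. For each $i$, conditioned on $x_i$, the pair $(u,y)$ is uniform over $V_i$ possibilities. Define three subfamilies of $\mathcal F$:

- $\mathcal F_0$ contains the maps with $f(x_0+z)=(u,y)$ for every $s$-subset $z$ of $W_0$;
- $\mathcal F_1$ contains the maps that $J_0$-serve $(u,y)$ from $x_0$;
- $\mathcal F_2$ contains the maps that $J_1$-serve $(u,y)$ from $x_1$.

A map in $\mathcal F_0$ $1$-serves $(u,y)$ from $x_0$, with $\mathcal A$ empty. In particular $\mathcal F_0\subseteq\mathcal F_1$. By (3),
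$$\mathbb E|\mathcal F_0|\le J_0/4,\qquad \mathbb E|\mathcal F_1|\le J_1/4,\qquad \mathbb E|\mathcal F_2|\le KQ(J_1)\,V_0/V_1 .$$
Here $KQ(J_1)=O(K^{C^2+C+1})=O(2^{3\gamma\eta k})$. Also $w+\eta\le\frac12-\gamma$ and $H'(\frac12-\gamma)\ge5\gamma$, so $V_1/V_0\ge2^{5\gamma\eta k-o(k)}$. Thus $\mathbb E|\mathcal F_2|\to0$, uniformly in $N$. By Markov's inequality we can fix an outcome with
$$|\mathcal F_0|\le J_0,\qquad|\mathcal F_1|\le J_1,\qquad\mathcal F_2=\emptyset .$$

*Step 3: choosing the references.* All references will have the form $x_1+z$, where $z$ is an $(s+\tau)$-subset of $W_1$. Each is at distance $t$ from $y$. Two of them are within distance $2s$ exactly when their sets share at least $\tau$ elements.

Let $T=W_1\setminus W_0$, and call $z$ *inner* if it contains $T$. Any two inner sets share at least $|T|=\tau$ elements. For an inner set we have $x_1+z=x_0+(z\setminus T)$, and $z\setminus T$ ranges over all $s$-subsets of $W_0$.

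First, for each $f\in\mathcal F_1\setminus\mathcal F_0$, reserve an inner set $z_f$ with $f(x_1+z_f)\ne(u,y)$. One exists because $f\notin\mathcal F_0$.

Next, process the maps $f\in\mathcal F_0$ one at a time. At most $J_1$ sets have been chosen so far, and $f\notin\mathcal F_2$. So some $(s+\tau)$-subset $z_f$ of $W_1$ meets each of them in at least $\tau$ elements and has $f(x_1+z_f)\ne(u,y)$. Choose it.

Now let
$$A=\{x_1+z_g:g\in\mathcal F_0\}\ \cup\ \{x_1+z:\ z\text{ inner},\ |z\cap z_g|\ge\tau\text{ for all }g\in\mathcal F_0\}.$$
Any two of the sets involved share at least $\tau$ elements, so $(u,y,A)$ is a $(k,t,2s,N)$-task. By construction, $A$ contains $x_1+z_f$ for every $f\in\mathcal F_1$. Hence no map in $\mathcal F_1$ serves the task.

On the other hand, any map that serves the task $J_0$-serves $(u,y)$ from $x_0$, with $\mathcal A=\{z_g\setminus T:g\in\mathcal F_0\}$. Indeed, these are at most $J_0$ subsets of $W_0$, each of size at least $s$. If an $s$-subset $z'$ of $W_0$ meets each of them in at least $\tau$ elements, then $x_0+z'=x_1+(z'\cup T)$ lies in $A$. So a serving map in $\mathcal F$ would belong to $\mathcal F_1$, and there is none. ∎

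*Proof of Theorem 3.* Let $\beta=p'/\sigma$, so that $4p'\le\beta\le1$. Take $k=\lfloor\beta n\rfloor$ and $t_0=\lfloor w(n-k)\rfloor$. Then $2s\le2p'n$ and
$$t_0+t\le wn-\sigma k-1\le pn .$$
Lemma 2 applies with $\log N=(n-k)H(w)-o(n)$. Together with Lemma 5, it gives $R+\rho\ge H(w)+\beta\varepsilon-o(1)$, which implies (1). ∎

**Discussion:** In the range of Theorem 3, Proposition 1 shows that $H(w)$ is the optimal rate and that $2n$ shared bits attain it. By (1), a linear number of shared bits is also necessary. For $p\ge1/4$ the condition $p'<w^2$ is automatic, because it is equivalent to $w(1-w)<p$.

For $p<1/4$ the condition is a real restriction, and removing it would be difficult. A linear code of rate $R_c$ and distance above $2pn$ gives a deterministic scheme of rate $1-R_c$ for every $p'$ [4]. So even the bound $R\ge H(w)-o(1)$ for all $p'<p$ would prove that the Gilbert–Varshamov rate is optimal for binary linear codes, which is an open problem.

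## IV. Parameters with No Deterministic Compression

The gap in (1) is small. For larger $p$, a different argument shows that the entire saving can be due to shared randomness.

**Theorem 6.** *Suppose $1/4<p<1/2$ and $p+\frac2{\sqrt3}p'>\frac12$. Every $(R,\rho)$-scheme satisfies*
$$n(R+\rho)\ge n-\tfrac32\log n-O(1).$$

The hard reference set again has two parts. A core forces the inputs served by any one map to form a code of large distance. Johnson's bound for this code then lets us add, greedily, one failing reference for each map that serves the core.

**Lemma 7.** *For even $k$, $0<\delta<1$ and every $N$,*
$$M\Big(k,\ \tfrac{(1+\delta)k}4,\ \tfrac{(\sqrt3+2\delta)k}4,\ N\Big)>\frac{\delta^2}{4(k+1)}\,N\binom k{k/2}.$$

*Proof.* Let $\mathcal F$ be a family whose size is at most the right-hand side. We use only vectors $y$ of weight $k/2$. Write $\hat y$ for the vector that is $+1$ on $y$ and $-1$ elsewhere, so that
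$$|y\setminus y'|=|y'\setminus y|=\tfrac k4\big(1-\langle\hat y,\hat y'\rangle\big). \tag{4}$$

*Step 1: the core.* Let $g=2-\sqrt3$ and
$$\mathrm{Core}(y)=\{z\subseteq y:\ |y\setminus z|\le(1-g)k/4\}.$$
Let $\mathcal L_f$ be the list of pairs $(u,y)$ such that $f$ equals $(u,y)$ throughout $\mathrm{Core}(y)$. Distinct members of a list satisfy $\langle\hat y,\hat y'\rangle<g$. Otherwise, by (4), $y\cap y'$ would lie in both cores. In particular, $|\mathcal L_f|\le2^k$.

Put $D=(\sqrt3+2\delta)k/4$. We claim that for any $f$, $y$ and $z\subseteq y$,
$$\text{at most }1/\delta\text{ members }(u',y')\in\mathcal L_f\text{ have }d_H(z,y\cap y')>D. \tag{5}$$
Let $b$ be $+1$ on $z$, $-1$ on $y\setminus z$, and $0$ outside $y$. Then $\|b\|^2=1/2$, and each such member has
$$\langle b,\hat y'\rangle=\tfrac12-\tfrac2k\,d_H(z,y\cap y')<-\alpha,\qquad \alpha\triangleq\tfrac{\sqrt3-1}2+\delta .$$
If there are $L$ such members, Cauchy–Schwarz gives
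$$L^2\alpha^2\le\tfrac12\Big\|\sum\hat y'\Big\|^2\le\tfrac12(L+L^2g).$$
Since $(\sqrt3-1)^2/2=g$, we have $2\alpha^2\ge g+\delta$. This proves (5).

*Step 2: ranking the lists.* Say that $(u,y)\in\mathcal L_f$ *loses to* another member $(u',y')$ if $\langle\hat y,\hat y'\rangle\ge-\delta$ and $f(y\cap y')\ne(u,y)$. Whenever two members have inner product at least $-\delta$, at least one loses to the other.

Take any $\ell$ members. Let $P$ count their ordered pairs with inner product at least $-\delta$, including the diagonal. Then $0\le\|\sum\hat y\|^2\le P-\delta(\ell^2-P)$, so $P\ge\delta\ell^2/2$. Hence one of these members loses to at least
$$\frac{P-\ell}{2\ell}\ge\frac{\delta\ell}4-\frac12$$
others. Starting from the whole list, give such a member rank $\ell$, remove it, and repeat. The members receive ranks $1,\dots,|\mathcal L_f|$, whose reciprocals sum to at most $k+1$.

Average over the $N\binom k{k/2}$ pairs. By the bound on $|\mathcal F|$, some $(u,y)$ has reciprocal ranks summing to at most $\delta^2/4$ over all lists that contain it. Order the corresponding maps as $f_1,f_2,\dots$, so that the ranks $\ell_1\le\ell_2\le\cdots$ of $(u,y)$ are nondecreasing. Then $j/\ell_j\le\delta^2/4$. So $(u,y)$ loses to at least $j/\delta-1/2$ members of $\mathcal L_{f_j}$.

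*Step 3: choosing the references.* For $j=1,2,\dots$, choose $z_j=y\cap y'$, where $(u,y)$ loses to $(u',y')$ in $\mathcal L_{f_j}$, and $z_j$ is within distance $D$ of $z_1,\dots,z_{j-1}$. This is possible because (5) excludes at most $(j-1)/\delta<j/\delta-1/2$ members.

Let $A=\mathrm{Core}(y)\cup\{z_1,z_2,\dots\}$. By (4), $A\subseteq B_{(1+\delta)k/4}(y)$. By the triangle inequality through $y$, a core vector is within distance $(2-g+\delta)k/4\le D$ of every vector in $A$. So $(u,y,A)$ is a task. Each $f_j$ fails on $z_j$, and every other map in $\mathcal F$ fails on the core. ∎

*Proof of Theorem 6.* The hypotheses allow us to choose $\beta\in(2-4p,1)$ with $\sqrt3\beta/8<p'$. Choose $\delta>0$ so small that
$$\tfrac12-\tfrac{\beta(1-\delta)}4<p,\qquad\tfrac{\beta(\sqrt3+2\delta)}4<2p'.$$
Take $k=2\lfloor\beta n/2\rfloor$ and $t_0=\lfloor(n-k)/2\rfloor$. For large $n$, Lemma 2 applies to the parameters of Lemma 7, with $N\ge2^{n-k-1}$. The bound $\binom k{k/2}\ge2^k/\sqrt{2k}$ completes the proof. ∎

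**Example 1.** Let $p=0.26$ and $p'=0.21$. With shared randomness the optimal rate is $H(0.47)<0.9975$. Without it, some input needs $n-O(\log n)$ bits.

## V. Achievable Rates without Shared Randomness

Fixing a list of hash functions costs about $\log\log$ of the number of sets that the list must handle. There are doubly exponentially many anticodes, so this cost is linear in $n$. We instead enlarge $\Gamma(A)$ to a set from a much smaller class.

**Theorem 7.** *There are deterministic schemes with the following rates:*

1. $H(p+2p')+o(1)$, *if $p+2p'\le1/2$;*
2. $H(w)+5wp'\log(1/w)+o(1)$, *if $w\le1/56$.*

Both parts use one construction, with isolating hash functions as in [9]. A *halfspace* is a subset of $\{0,1\}^n$ defined by one real linear inequality. There are $2^{O(n^2)}$ halfspaces [14].

Fix an integer $S$. Given a halfspace with at most $S$ points and a point $y$ in it, a random function into $[2S]$ separates $y$ from all its other points with probability at least $1/2$. By a union bound, there is a fixed list $h_1,h_2,\dots$ of $O(n^2)$ functions that contains a separating function for every such halfspace and point.

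**Construction 1.**

**Encoder:** Let $A=Z\cap B_{pn}(y)$, which we may assume is nonempty. Find a halfspace with at most $S$ points that contains $\Gamma(A)$. Choose $h_i$ that separates $y$ from its other points, and send $(i,h_i(y))$.

**Decoder:** Output the unique vector of $B_{pn}(z)$ with the received value under $h_i$.

*Proof of Theorem 7.* The encoding has $\log S+O(\log n)$ bits, so it remains to find a small halfspace containing $\Gamma(A)$. For part 1, take $B_{(p+2p')n}(z)$ for any $z\in A$. A Hamming ball is a halfspace.

For part 2, we choose a center as in the proof of Jung's theorem [15]. Let $m$ maximize $\sum_i m_i(1-m_i)$ over the convex hull of $A$. Twice this sum is the expected distance between two independent samples from a distribution on $A$ with mean $m$. Therefore
$$\sum_i m_i(1-m_i)\le p'n. \tag{6}$$
After complementing coordinates, we may assume $m_i\le1/2$. Put $b_i=1-2m_i\in[0,1]$. Optimality of $m$ gives $\sum_ib_i(z_i-m_i)\le0$ for every $z\in A$. Hence $\Gamma(A)$ lies in the halfspace
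$$G=\Big\{x:\ \sum_ib_ix_i\le pn+\sum_ib_im_i\Big\}.$$

Let $\lambda=\ln\frac{1-w}w$, so that $\lambda\ge4$. Bounding the indicator of $G$ by an exponential gives
$$\ln|G|\le\lambda pn+\sum_i\Big[\lambda b_im_i+\ln(1+e^{-\lambda b_i})\Big]. \tag{7}$$
For $m_i=\mu$, the bracket equals
$$\lambda\mu(1-\mu)-\lambda\mu^2-\ln(1-w)+\ln\big(1+w(e^{2\lambda\mu}-1)\big).$$
We claim that for $0\le\mu\le1/2$,
$$w(e^{2\lambda\mu}-1)\le\lambda\mu^2+5w\lambda\mu(1-\mu). \tag{8}$$

If $2\lambda\mu\le1$, then $\mu\le1/8$, and the left side is at most $4w\lambda\mu\le5w\lambda\mu(1-\mu)$. Otherwise, since $w\le e^{-\lambda}$, it suffices to show that $\ln(\lambda\mu^2)+\lambda(1-2\mu)\ge0$ on $[\frac1{2\lambda},\frac12]$. This function is concave. Its endpoint values $\lambda-1-\ln(4\lambda)$ and $\ln(\lambda/4)$ are nonnegative for $\lambda\ge4$, which proves (8).

Each bracket in (7) is thus at most $-\ln(1-w)+\lambda(1+5w)m_i(1-m_i)$. With (6) we obtain
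$$\tfrac1n\ln|G|\le\lambda w-\ln(1-w)+5wp'\lambda\le H(w)\ln2+5wp'\ln(1/w). \qquad ∎$$

**Discussion:** Fix $p\in(0,1/2)$ and let $p'\to0$, after taking $n\to\infty$. Theorem 3 and part 1 of Theorem 7 show that the best deterministic rate exceeds the best randomized rate by $\Theta(p')$, with constants depending on $p$. This is the same order as $H(p+p')-H(p)$, the whole cost of the encoder's uncertainty about the reference. For $w\le1/56$ and $p'\le w^2/2$, the excess lies between $2^{-53}p'w^{24}$ and $5p'w\log(1/w)$. So for very similar sequences the loss is positive but small.

## VI. Conclusion

When only the encoder knows the candidate references, shared randomness can change the optimal zero-error rate. We proved this for all $0<p'<(p+p')^2$ with $p+p'<1/2$, and found a region in which deterministic compression is asymptotically impossible. We have not determined the deterministic rate outside that region, and the exponent in (1) is not optimized.

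For $1/4<p<1/2$, randomized schemes compress whenever $p'<\frac12-p$. The corresponding deterministic threshold lies between $\frac12(\frac12-p)$ and $\frac{\sqrt3}2(\frac12-p)$. Locating it is a natural next step, as is finding the least rate of shared randomness that attains $H(p+p')$.
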